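# Lower Bounds on Queries and Rounds for M-Convex Submodular Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves two oracle lower bounds for the M-convex submodular flow problem on $n$ vertices with capacities and costs bounded by $U$, where $n$ is sufficiently large and $U$ is at least a fixed power of $n$. First, if a query returns all minimizers of the cost function under a given potential, then $\Omega(n\log U/\log n)$ queries are necessary, whereas $\mathrm O(n\log U)$ suffice. Second, if a query returns the lexicographically first minimizer of the cost function plus any separable convex function, then an algorithm making $n^{\mathrm O(1)}$ queries per round needs $\Omega(n^{1/3}\log U/(\log n)^{4/3})$ rounds. In particular, no algorithm is strongly polynomial even if these M-convex minimizations have unit cost. Both lower bounds hold for randomized algorithms. The main tool hides an L-convex function at a secret potential inside a fixed background function.

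**Key words.** discrete convex function; submodular flow; oracle complexity; lower bound

## 1 Introduction

The M-convex submodular flow problem of Murota [14] asks for an integer flow that minimizes a linear arc cost plus an M-convex function $f$ of the boundary. It is the algorithmic form of Fenchel-type duality in discrete convex analysis [15], and it includes the computation of equilibria for indivisible substitute goods [16]. Iwata and Shigeno [13] solved it in polynomial time. The capacity scaling algorithm of Iwata, Moriguchi and Murota [12] uses $\mathrm O(n^6(\log L)^2\log(nK))$ evaluations of $f$, where $n$ is the number of vertices and $L$ and $K$ bound the capacities and the costs.

Two questions arise from [12]. The first concerns its technique of changing the potential through maximum submodular flow problems. The algorithm solves $\mathrm O(n^3\log L\log(nK))$ such problems, and each depends on $f$ only through one set $\arg\min f[-p]$. How many of these sets must be examined if they are the only source of information?

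The second concerns strong polynomiality. This is ruled out in [12] by Hochbaum's lower bound [9] for resource allocation, a special case of M-convex function minimization. The argument leaves open whether minimization is the only obstacle. Indeed, the ordinary submodular flow problem is solvable in strongly polynomial time once exchange capacities are supplied by an oracle [6]. Does the same happen if an oracle minimizes $f$ plus any separable convex function? One call to this oracle yields a function value, an exchange capacity, or an optimal resource allocation.

This paper answers the first question up to a factor $\log n$, and the second in the negative. Let $n$ be sufficiently large, let $U$ be at least a fixed power of $n$, and consider instances with $L,K\le U$. We show that $\Omega(n\log U/\log n)$ sets $\arg\min f[-p]$ are necessary and $\mathrm O(n\log U)$ are sufficient (Theorem 5.3). With the minimization oracle, which breaks ties lexicographically, an algorithm making $N$ calls per round needs

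$$\Omega\left(\Big(\frac{n}{\log(nN)}\Big)^{1/3}\frac{\log U}{\log n}\right)$$

rounds, provided that $\log N$ is at most a small constant times $n$ (Theorem 6.3). Both lower bounds allow randomization. They hold even when $\operatorname{dom}f$ is known and the zero flow is feasible.

Bounds of this product form are classical for general convex functions. Nemirovski and Yudin [18] proved that $\Omega(n\log(1/\varepsilon))$ local queries are needed for accuracy $\varepsilon$. Nemirovski [17] proved that $\tilde\Omega(n^{1/3}\log(1/\varepsilon))$ parallel rounds are needed, and Bubeck et al. [2] obtained $\tilde\Omega(\sqrt n)$ rounds. Their constructions do not provide M-convex or L-convex functions.

On the discrete side, submodular function minimization needs $\Omega(n)$ subgradients [5] and, for exponentially large values, $\Omega(n/\log n)$ rounds [4]. Chakrabarty, Chen and Khanna [3] showed that matroid intersection needs $\tilde\Omega(n^{1/3})$ rounds of rank queries. These problems are solvable in strongly polynomial time, so their lower bounds cannot keep growing with $U$. We know of no earlier lower bound, for either of our oracles, that multiplies $\log U$ by a power of $n$. Our upper bound is a standard cutting plane argument, of the kind used for Walrasian prices by Paes Leme and Wong [19].

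As in [17, 18], we nest hard instances at successive scales. The usual way of doing so takes a pointwise maximum, which destroys discrete convexity. Our replacement is Theorem 3.2. It starts from the relaxation arcs that make capacity scaling possible [6, 11, 12], and turns them into a background in which an arbitrary L-convex function of a smaller scale can be hidden at any of exponentially many potentials. A particular local modification of a demand correspondence was used earlier by Goldberg, Lock and Marmolejo-Cossío [8] for a learning problem. At a single scale, we adapt the maximum-of-coordinates function of [18] for the first bound. For the second we adapt the pair of nested matroids of [3], with its alternation of odd and even constraints.

Our results do not determine the total number of function evaluations, and we do not claim that the exponent $1/3$ is optimal. The algorithm of [12] also reads individual values of $f$. The first bound therefore limits its technique for changing potentials, while the second applies to the whole algorithm.

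Section 2 fixes the problem and the oracles. Section 3 proves the hiding theorem, and Section 4 uses it to nest instances. Sections 5 and 6 treat the two oracles.

## 2 M-convex Submodular Flow Problem

### 2.1 M-convex Functions and Their Conjugates

Let $W$ be a finite set. We write $\chi_X$ for the characteristic vector of $X\subseteq W$, and put $\mathbf 1=\chi_W$ and $x(X)=\sum_{v\in X}x(v)$. A function $f:\mathbf Z^W\to\mathbf Z\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}f$ is *M-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, some $v$ with $x(v)<y(v)$ satisfies

$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

For $p\in\mathbf R^W$ put $f[-p](x)=f(x)-\langle p,x\rangle$. We use the following standard facts [7, 15].

**(F1)** If $g:\mathbf Z^W\to\mathbf Z$ is submodular and $g(p+\mathbf 1)=g(p)$, so that $g$ is L-convex, then $x\mapsto\sup\{\langle p,x\rangle-g(p)\mid p\in\mathbf Z^W\}$ is M-convex.

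**(F2)** For M-convex $f$, a point $x\in\operatorname{dom}f$ minimizes $f[-p]$ if and only if $p(v)-p(u)\le f(x-\chi_u+\chi_v)-f(x)$ for all $u,v$.

**(F3)** An integral base polytope meets each integer box in an integral polytope. An integer-valued separable convex function restricted to its integer points is M-convex. A nonempty polytope defined by $y(W)=0$ and integer bounds on $y(X)$, for $X$ in a laminar family, is an integral base polytope.

We shall construct L-convex functions in real variables. Define the seminorms

$$\|p\|_X=\max_{v\in X}p(v)-\min_{v\in X}p(v),\qquad \|p\|=\|p\|_W.$$

A function $g$ is *$r$-Lipschitz* if $|g(p)-g(q)|\le r\|p-q\|$. Any gradient or subgradient $x$ of such a function satisfies

$$x(W)=0,\qquad |x(X)|\le r\quad(X\subseteq W).\tag{2.1}$$

A *wall* is a hyperplane $p(u)-p(v)=j$ with $u\ne v$ and $j\in\mathbf Z$. The walls divide $\mathbf R^W$ into closed regions called *alcoves*. Modulo $\mathbf R\mathbf 1$, an alcove is a simplex with vertices $p+\chi_X$, where $p$ is integral and $X$ runs through a maximal chain of subsets.

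We call $g:\mathbf R^W\to\mathbf R$ *cellular* if it is affine on every alcove and invariant under adding multiples of $\mathbf 1$. A point is *regular* if it lies on exactly one wall. As $p(u)-p(v)$ increases through that wall, the gradient of a cellular function changes by $\beta(\chi_u-\chi_v)$ for some $\beta$, called the *bend* at the point. A cellular function is convex if and only if all its bends are nonnegative. If it is $r$-Lipschitz, its bends are at least $-2r$ by (2.1).

A function is *admissible* if it is cellular, convex, Lipschitz, and integer-valued on $\mathbf Z^W$. Its gradients are bounded integer vectors, so it is polyhedral. We write $\partial g(p)$ for the subdifferential and

$$g^\bullet(x)=\sup\{\langle p,x\rangle-g(p)\mid p\in\mathbf R^W\}\qquad(x\in\mathbf R^W).$$

**Lemma 2.1.** (a) *If $g$ is admissible, then the restriction $f$ of $g^\bullet$ to $\mathbf Z^W$ is M-convex. Moreover, $\min f[-p]=-g(p)$ and $\arg\min f[-p]=\partial g(p)\cap\mathbf Z^W$.*

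(b) *If $f$ is M-convex and $\operatorname{dom}f$ is a bounded subset of $\{x\mid x(W)=0\}$, then $p\mapsto-\min f[-p]$ is admissible.*

*Proof.* (a) For integral $p$ and $u\ne v$, the segment from $p$ to $p+\chi_u+\chi_v$ lies in an alcove. Hence

$$g(p)+g(p+\chi_u+\chi_v)=2g\big(p+\tfrac12(\chi_u+\chi_v)\big)\le g(p+\chi_u)+g(p+\chi_v),$$

and $g$ is submodular on $\mathbf Z^W$. Since $g$ is cellular, the supremum defining $g^\bullet$ can be taken over integral $p$, and (F1) applies. The remaining assertions hold because $\partial g(p)$ contains an integer vector.

(b) By (F2), each region on which the function is affine is defined by integer bounds on differences of coordinates. The other properties are immediate. □

### 2.2 The Problem and the Oracles

Let $(V,A)$ be a directed graph with $n$ vertices and no parallel arcs. Let $b,c,d\in\mathbf Z^A$, and let $f$ be an M-convex function on $\mathbf Z^V$ with bounded domain. The boundary $\partial\xi(v)$ of a flow $\xi$ is its net outflow at $v$.

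**M-convex submodular flow problem MCSFP**

$$\text{Minimize}\quad\langle d,\xi\rangle+f(\partial\xi)\qquad\text{subject to}\quad b\le\xi\le c,\quad\xi\in\mathbf Z^A.$$

All instances are assumed feasible. As in [12], $L$ is the maximum of $\|b\|_\infty$, $\|c\|_\infty$ and the $\ell_\infty$-diameter of $\operatorname{dom}f$. Likewise, $K$ is the maximum of $\|d\|_\infty$ and the differences between finite values of $f$.

An algorithm is given the network, the set $\operatorname{dom}f$, and a number $U\ge\max\{L,K\}$. It learns about $f$ through one of the following kinds of queries.

- A *potential query* specifies $p\in\mathbf R^V$. It returns $\min f[-p]$ and the entire set $\arg\min f[-p]$.
- A *minimization query* specifies convex functions $\varphi_v:\mathbf Z\to\mathbf R\cup\{+\infty\}$ for $v\in V$. It returns the minimum of $f(x)+\sum_v\varphi_v(x(v))$ and, if this is finite, the lexicographically first minimizer.

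A minimization query evaluates $f$ if it fixes all coordinates. It computes an exchange capacity if it fixes all but two and adds a suitable linear term.

The queries in a *round* may depend only on answers from earlier rounds. All other computation is free. A randomized algorithm *solves* a class of instances if it returns an optimal flow with probability at least $1/2$ on each of them. Queries and rounds are counted in the worst case.

## 3 Hiding an L-convex Function

In this section $|W|=m\ge3$, and $k,r,\lambda$ are positive integers with $\lambda\ge10r$. A *key* is a vector $s\in S=\{0,\dots,k\}^W$. The points $\lambda s$ will be the possible hiding places. Put

$$C=3km^3,\qquad\mu_s=2(m+2)\big(ms-s(W)\mathbf 1\big).$$

The boundaries of flows on a complete directed graph with unit capacities have support function $\sum_{\{u,v\}}|p(u)-p(v)|$. We repeat the walls of this function at every hiding place, and then flatten it near each of them. Let

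$$\theta(t)=\sum_{j=-k}^k|t-j\lambda|.$$

For each three-element set $X\subseteq W$, define

$$\Gamma_X(p)=\sum_{\{u,v\}\subseteq X}\theta(p(u)-p(v))+2\max\Big\{0,\ r-\min_{s\in S}\|p-\lambda s\|_X\Big\}.$$

Finally, set

$$\Gamma(p)=\sum_{|X|=3}\Gamma_X(p)+\sum_{\{u,v\}}\ \sum_{j=\pm1,\pm2}\theta(p(u)-p(v)-2jr).$$

The walls $q(u)-q(v)=2jr$ with $j\in\{0,\pm1,\pm2\}$ are called *special*.

**Lemma 3.1.** *The function $\Gamma$ is admissible and $(C-1)$-Lipschitz. For every key $s$ the following hold.*

(a) *If $\|q\|\le r$, then $\Gamma(\lambda s+q)=\Gamma(\lambda s)+\langle\mu_s,q\rangle$.*

(b) *If $q$ is a regular point of a special wall and $2r\le\|q\|\le4r$, then the bend of $\Gamma$ at $\lambda s+q$ is at least $2$.*

*Proof.* For integers $|j|\le k$ and for $|t|\le\lambda$, we have $\theta(j\lambda+t)=\theta(j\lambda)+2jt+|t|$. The three absolute differences of $q$ on $X$ sum to $2\|q\|_X$. If $\|q\|_X\le5r$, the minimum in the definition of $\Gamma_X(\lambda s+q)$ is attained by $s$. Thus $\Gamma_X(\lambda s+q)$ is an affine function plus $2\max\{r,\|q\|_X\}$ in this region.

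Wherever that minimum exceeds $r$, the function $\Gamma_X$ is locally the sum of its three $\theta$-terms. These two descriptions show that $\Gamma_X$ is cellular and locally convex, hence convex. Integrality is clear.

Each pair $\{u,v\}$ occurs in $m+2$ of the $\theta$-terms of $\Gamma$. The Lipschitz constant is therefore at most

$$(m+2)\binom m2(2k+1)+2\binom m3\le2km^3+\frac{m^3}3\le C-1.$$

For $\|q\|\le5r$, summing the local formulas gives

$$\Gamma(\lambda s+q)=\text{const}+\langle\mu_s,q\rangle+2\sum_{|X|=3}\max\{r,\|q\|_X\}+\sum_{\{u,v\}}\sum_{j=\pm1,\pm2}|q(u)-q(v)-2jr|.$$

Both sums are constant for $\|q\|\le r$, which proves (a). The last sum proves (b) for $j\ne0$.

Suppose now that $q(u)=q(v)$ and $\|q\|\ge2r$. Some $w$ has $|q(w)-q(u)|\ge r$, and the inequality is strict because $q$ is regular. Near $q$, the term for $X=\{u,v,w\}$ is $|q(u)-q(v)|$ plus a linear function. Its bend is $2$. □

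We next define a map $\Pi:\mathbf R^W\to\mathbf R^W$ by

$$\Pi(q)(v)=\min\big\{\max\{q(v),\ \max q-2r\},\ \min q+2r\big\}.$$

It has the following properties.

- $\Pi(q)=q$ if $\|q\|\le2r$, and $\Pi(q)\in\mathbf R\mathbf 1$ if $\|q\|\ge4r$. Always $\|\Pi(q)\|\le2r$.
- $\Pi$ is monotone and commutes with adding multiples of $\mathbf 1$. Hence $\|\Pi(q)-\Pi(q')\|\le\|q-q'\|$.
- Off the special walls, every coordinate of $\Pi(q)$ is locally a coordinate of $q$ plus an integer. Hence $\Pi$ maps each alcove affinely into an alcove. It also preserves integrality.

The *background* is the function

$$H^\circ(p)=r\Gamma(p)+r\sum_{s\in S,\ \min s=0}\|\Pi(p-\lambda s)\|.$$

Keys that differ by a multiple of $\mathbf 1$ give the same summand, and the sum contains one key from each such class. To hide a function $g$ at a key $s$, we replace the corresponding summand:

$$H[s,g](p)=H^\circ(p)-r\|\Pi(p-\lambda s)\|+g(\Pi(p-\lambda s)).$$

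**Theorem 3.2** (hiding theorem). *Let $g$ be cellular, convex and $r$-Lipschitz, with $g(\mathbf 0)=0$. For every key $s$, the function $H=H[s,g]$ has the following properties.*

(a) *$H$ is cellular, convex and $Cr$-Lipschitz. It is admissible if $g$ is. In particular, $H^\circ$ is admissible and $Cr$-Lipschitz.*

(b) *$0\le H^\circ-H\le4r^2$. Moreover, $H(p)=H^\circ(p)$ if $\|p-\lambda s\|\ge4r$ or $p=\mathbf 0$.*

(c) *If $\|q\|\le r$, then $H(\lambda s+q)=H^\circ(\lambda s)+r\langle\mu_s,q\rangle+g(q)$.*

*Proof.* The function $g\circ\Pi$ is cellular and $r$-Lipschitz, and it vanishes for $\|q\|\ge4r$. It is locally convex where $\|q\|<2r$, and also off the special walls, since $\Pi$ is locally affine there. Thus it has negative bends only at points described in Lemma 3.1(b), and these bends are at least $-2r$. The same applies with $r\|\cdot\|$ in place of $g$.

Now $H-r\Gamma$ is a sum of translates of such functions. Their supports are disjoint because $\lambda\ge10r$. Hence the sum is $r$-Lipschitz, and each of its negative bends is compensated by $r\Gamma$. This proves (a), with $H^\circ=H[s,r\|\cdot\|]$.

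Part (b) follows from $|g(q)|\le r\|q\|$ and the properties of $\Pi$. For $p=\mathbf 0$, note that $\|\lambda s\|$ is either zero or at least $\lambda$. Part (c) follows from Lemma 3.1(a). □

## 4 Nested Instances

### 4.1 Construction Outline

We build a pair of admissible functions from the inside out. Each step hides the current pair at a random key. It then adds two functions that make this key the location of the optimal potential, and that cancel the slope $r\mu_s$ in Theorem 3.2(c).

Fix $m=\lfloor n/2\rfloor$ and $k\le m$. For a scale $r$, put

$$\alpha=4Cr,\qquad\lambda=20\alpha-20m(m+2)r,\qquad\varepsilon_1=1,\quad\varepsilon_2=-1.$$

Then $\lambda\ge10r$. The definition of $\mu_s$, Lemma 3.1 and (2.1) give

$$\lambda s+10r\mu_s\in20\alpha s+\mathbf R\mathbf 1,\qquad|r\mu_s(X)|\le\alpha/4\quad(X\subseteq W).\tag{4.1}$$

A *lock* consists of a nonempty set $S^*\subseteq S$ and, for every $r$ and $s\in S^*$, vectors $\sigma,\pi\in\mathbf Z^W$ and integral base polytopes $B_1,B_2$. Writing

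$$y_i=\varepsilon_i\alpha\sigma-r\mu_s\qquad(i=1,2),$$

we require two conditions.

**(A)** $y_i\in B_i\subseteq\{y\mid y(W)=0,\ \|y\|_\infty\le2\alpha\}$.

**(B)** $y_i$ maximizes $\langle\lambda s-\pi-10y_i,\ y\rangle$ over $y\in B_i$.

Let $\psi$ be the piecewise linear interpolation of $5t^2$ at the multiples of $r$. Define

$$h_i(p)=\max\Big\{\langle p-\pi,y\rangle-\sum_{v\in W}\psi(y(v))\ \Big|\ y\in B_i\Big\}.\tag{4.2}$$

**Lemma 4.1.** *The function $h_i$ is admissible and $m\alpha$-Lipschitz. It is affine with gradient $y_i$ on $\{p\mid\|p-\lambda s\|\le5r\}$.*

*Proof.* The objective in (4.2) is affine on each integer unit cube, so (F3) gives an integral maximizer. Admissibility follows from (F3) and Lemma 2.1(b). The Lipschitz bound follows from (A).

Let $p=\lambda s+q$ with $\|q\|\le5r$. We may assume $\|q\|_\infty\le5r$. For $t\in r\mathbf Z$ we have $\partial\psi(t)=[10t-5r,10t+5r]$. Since $y_i\in r\mathbf Z^W$, it maximizes $\langle10y_i+q,y\rangle-\sum_v\psi(y(v))$ over $\mathbf R^W$. Together with (B), this shows that $y_i$ attains (4.2). □

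Fix a lock and put $\Lambda=80mC$. Choose an ordered pair of distinct elements $u,v$ uniformly at random, and set

$$x^0=\chi_u-\chi_v,\qquad g_i^0(p)=\varepsilon_i\langle p,x^0\rangle.$$

To pass from depth $\ell$ to depth $\ell+1$, take $r=\Lambda^\ell$, draw an independent uniform key $s\in S^*$, and set

$$g_i^{\ell+1}=h_i+H[s,g_i^\ell]-\gamma_i,\qquad x^{\ell+1}=\alpha\sigma+x^\ell,\tag{4.3}$$

where $\gamma_i=h_i(\mathbf 0)+H^\circ(\mathbf 0)$.

**Lemma 4.2.** *Each $g_i^\ell$ is admissible and $\Lambda^\ell$-Lipschitz, and vanishes at $\mathbf 0$. There is a point $p^\ell$ with $\|p^\ell\|<\Lambda^\ell$ near which $g_i^\ell$ is affine with gradient $\varepsilon_ix^\ell$ for $i=1,2$.*

*Proof.* We use induction, starting with $p^0=\mathbf 0$. The first assertion follows from Theorem 3.2, Lemma 4.1 and $m\alpha+Cr\le\Lambda r$. Put $p^{\ell+1}=\lambda s+p^\ell$. Then $\|p^{\ell+1}\|<k\lambda+r\le\Lambda r$. Near this point the gradient of $g_i^{\ell+1}$ is $y_i+r\mu_s+\varepsilon_ix^\ell=\varepsilon_ix^{\ell+1}$. □

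The *instance of depth $D\ge1$* is obtained by one more step with the known key $\mathbf 0$. With $r=\Lambda^D$, put

$$g_i=H[\mathbf 0,g_i^D]-H^\circ(\mathbf 0).\tag{4.4}$$

Let $V$ consist of two copies of $W$. For each $v\in W$, join its first copy to its second by an arc of cost zero with capacity bounds $\pm\Lambda^D$. The cost function is

$$f(x_1,x_2)=g_1^\bullet(x_1)+g_2^\bullet(x_2)\qquad(x_1,x_2\in\mathbf Z^W).$$

It is M-convex by Lemma 2.1(a), being a direct sum. If $n$ is odd, add an isolated vertex whose coordinate is fixed to zero.

**Lemma 4.3.** *The unique optimal flow is $x^D$. The set $\operatorname{dom}f$ does not depend on the random choices, and it contains $\mathbf 0$. Moreover, $L,K\le n^{c_0D}$ for an absolute constant $c_0$.*

*Proof.* By Theorem 3.2(c), $g_i$ has gradient $\varepsilon_ix^D$ at $p=p^D$. Thus $\varepsilon_ix^D$ is the unique minimizer of $g_i^\bullet[-p]$. A flow $\xi$ has cost $g_1^\bullet[-p](\xi)+g_2^\bullet[-p](-\xi)$, and $x^D$ obeys the capacities by (2.1). This proves the first assertion.

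Put $\kappa=r(m+2)(2k+1)$ and $\hat g(p)=\kappa\sum_{\{u,v\}}|p(u)-p(v)|$. Every $\theta$-term of $\Gamma$ differs from $(2k+1)|p(u)-p(v)|$ by at most $(2k+1)(k\lambda+4r)$. The other terms of $H[\mathbf 0,g_i^D]$ total $\mathrm O(m^3r^2)$. Hence $|g_i-\hat g|\le E$ for some $E=m^{\mathrm O(1)}r^2$.

The conjugate of $\hat g$ is the indicator function of the boundaries of flows on the complete directed graph with capacity $\kappa$. So $g_i^\bullet$ has this same domain, and $|g_i^\bullet|\le E$ on it. The bounds on $L$ and $K$ follow from $r=\Lambda^D$ and $\Lambda\le240m^5$. □

### 4.2 Accumulation of Delays

For the induction we strengthen both oracles. Let $g$ be admissible.

- A *local query* at $p$ returns the germ of $g$ at $p$, that is, its value and all its directional derivatives.
- A *list query* specifies a finite sequence of pairs $(x,\omega)$ with $x\in\mathbf R^W$ and $\omega\in\mathbf R\cup\{+\infty\}$. It returns the minimum of $g^\bullet(x)+\omega$ over the list and, if this is finite, the first entry attaining it.

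By Lemma 2.1(a), a potential query to $f$ can be answered by one local query to each of $g_1,g_2$. A minimization query can be answered by one list query to each, listing the integer points of the known domain in lexicographic order.

**Lemma 4.4.** *If the key $s$ in (4.3) is known, then a local or list query to $g_i^{\ell+1}$ can be answered by one query of the same kind to $g_i^\ell$. The same holds for $g_i$ and $g_i^D$ in (4.4).*

*Proof.* In both cases the outer function has the form

$$\tilde g(p)=G(p)+g(\Pi(p-\lambda s)),$$

where $G$ is known and $g$ is the inner function. The assertion for local queries follows from the continuity of $\Pi$.

For $z$ satisfying (2.1), put $G_z(p)=G(p)+\langle z,\Pi(p-\lambda s)\rangle$. Theorem 3.2(a), applied to the linear function $\langle z,\cdot\rangle$, shows that $G_z$ is convex. All points of the polytope $\operatorname{dom}g^\bullet$ satisfy (2.1), and

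$$\tilde g^\bullet(x)=\sup_p\ \min_{z\in\operatorname{dom}g^\bullet}\big\{\langle p,x\rangle-G_z(p)+g^\bullet(z)\big\}.$$

The expression in braces is continuous, concave in $p$ and convex in $z$, and $z$ ranges over a compact convex set. Under these conditions Sion's minimax theorem [20] allows the two operations to be exchanged. Therefore

$$\tilde g^\bullet(x)=\min_z\{G_z^\bullet(x)+g^\bullet(z)\}.$$

There are finitely many possible inner functions. Choose a finite set $Z(x)$ containing a minimizing $z$ for each of them. Replace each list entry $(x,\omega)$ by the block of entries $(z,\omega+G_z^\bullet(x))$ with $z\in Z(x)$. The new list can be formed without knowing $g$. It has the same minimum, and its first minimizing entry lies in the block of the first minimizing entry of the old list. □

Fix a kind of query, and allow $N$ queries to each of the two functions per round. We say that a lock has *delay* $\tau$ if the following holds for every $\ell$ and every deterministic algorithm querying $(g_1^{\ell+1},g_2^{\ell+1})$: for at least $9/10$ of the keys $s\in S^*$, the answers in the first $\tau$ rounds are the same for all inner pairs $(g_1^\ell,g_2^\ell)$.

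**Lemma 4.5.** *Suppose that a lock has delay $\tau$ for local queries (respectively, list queries), and let $U\ge n^{c_0}$. Then any randomized algorithm that solves the instances with $L,K\le U$ using $N$ potential queries (respectively, minimization queries) per round needs $\Omega(\tau\log U/\log n)$ rounds.*

*Proof.* Let $P_\ell(t)$ be the largest probability with which a deterministic algorithm finds $x^\ell$ in at most $t$ rounds of queries to $(g_1^\ell,g_2^\ell)$. Put $P_\ell(t)=P_\ell(0)$ for $t<0$.

Condition on the outermost key, which is independent of the inner pair. Finding $x^{\ell+1}$ is then equivalent to finding $x^\ell$, and Lemma 4.4 simulates each round by one round on the inner pair. For at least $9/10$ of the keys, the first $\tau$ rounds need no inner queries. As $P_\ell$ is nondecreasing,

$$P_{\ell+1}(t)\le\tfrac9{10}P_\ell(t-\tau)+\tfrac1{10}P_\ell(t).$$

It follows that $P_D(t)\le\mathbf E[P_0(t-\tau Y)]$, where $Y$ is binomial with parameters $D$ and $9/10$. Markov's inequality for $D-Y$ gives $\Pr[Y<D/2]\le1/5$. Thus, for $t\le\tau D/2$,

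$$P_D(t)\le\frac15+\frac1{m(m-1)}<\frac12.$$

Averaging over its random choices gives the same bound for a randomized algorithm. Take $D=\lfloor\log U/(c_0\log n)\rfloor$ and apply Lemmas 4.3 and 4.4. □

## 5 Potential Queries

In this section we use the lock

$$k=m-1,\quad S^*=S,\quad\sigma=\mathbf 0,\quad\pi=20\alpha s,\quad B_1=B_2=\{y\mid y(W)=0,\ \|y\|_1\le2\alpha\}.$$

This is the base polytope of the submodular function that equals $\alpha$ on all nonempty proper subsets and zero on $\emptyset$ and $W$. Conditions (A) and (B) follow from (4.1), since $\lambda s-\pi-10y_i\in\mathbf R\mathbf 1$. Write $h=h_1=h_2$.

A local query to $h$ reveals little about $s$. To measure this, we simulate it by *tests* of the form "is $s(v)=j$?". A test whose outcome follows from earlier tests is never performed.

**Lemma 5.1.** *For a uniform key, a local query to $h$ can be answered with at most $4m$ tests in expectation, conditionally on any earlier test outcomes.*

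*Proof.* Let $p$ be the query point. Put $q=p-20\alpha s$ and

$$I=\{v\mid q(v)>\max q-20\alpha\ \text{ or }\ q(v)<\min q+20\alpha\}.$$

All coordinates of points of $B_1$ lie in $[-\alpha,\alpha]$, where the slopes of $\psi$ have absolute value at most $10\alpha$. If $y$ attains (4.2) and $y(v)>0$, then $q(v)\ge\max q-10\alpha$. Otherwise, moving a small amount from $v$ to a coordinate maximizing $q$ would keep $y$ in $B_1$ and increase the objective. Similarly, $y(v)<0$ implies $q(v)\le\min q+10\alpha$.

Consequently, at all points near $p$, the maximizers in (4.2) are supported on $I$. The germ of $h$ at $p$ is thus determined by $I$ and the restriction of $s$ to $I$.

Scan the pairs $(v,j)$ in nonincreasing order of $p(v)-20\alpha j$ until one with $s(v)=j$ is reached. This determines $\max q$. Given the earlier outcomes, $s(v)$ is uniform on its remaining values, so each performed test is positive with probability at least $1/m$. The scan therefore uses at most $m$ tests in expectation.

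Continue through the pairs of value greater than $\max q-20\alpha$. There is at most one further pair for each $v$, so this takes at most $m$ more tests. A symmetric scan for $\min q$ completes the determination of $I$ and of $s$ on $I$. □

**Lemma 5.2.** *For $m\ge2000$, this lock has delay $\tau=\lfloor m/1000\rfloor$ for local queries with $N=1$.*

*Proof.* Run a deterministic algorithm for $\tau$ rounds with $h+H^\circ-\gamma_i$ in place of $g_i^{\ell+1}$. We call this the *reference run*. It requires at most $2\tau+1\le m/400$ local queries to $h$, including one at $\mathbf 0$ to determine $\gamma_i$. By Lemma 5.1 and Markov's inequality, it uses more than $m^2/4$ tests for at most $1/25$ of the keys.

At most $m$ performed tests are positive. The outcome sequences of complete runs form a prefix-free set. Hence the number of these sequences of length at most $m^2/4$ is at most

$$\sum_{j=0}^m\binom{\lfloor m^2/4\rfloor}{j}\le\Big(\frac{em}4\Big)^m.$$

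Each sequence determines all of the at most $2\tau$ query points. A given point $p$ satisfies $\|p-\lambda s\|\le4r$ for at most $m$ keys, since any two such keys differ by a multiple of $\mathbf 1$. There are $m^m$ keys. So the fraction of keys for which the reference run queries such a point is at most

$$\frac1{25}+2\tau m\Big(\frac e4\Big)^m<\frac1{10}.$$

For every other key, Theorem 3.2(b) shows that all reference answers are the true answers, whatever the inner pair is. □

**Theorem 5.3.** *There is an absolute constant $c_1$ such that the following holds for $n\ge c_1$ and $U\ge n^{c_1}$. Any randomized algorithm that solves* MCSFP *with $n$ vertices and $L,K\le U$ by potential queries needs $\Omega(n\log U/\log n)$ queries. A deterministic algorithm solves it with $\mathrm O(n\log U)$ potential queries.*

*Proof.* The lower bound follows from Lemmas 4.5 and 5.2. For the upper bound, consider the dual function

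$$\Psi(p)=-\min f[-p]-\min_{b\le\xi\le c}\{\langle d,\xi\rangle+\langle p,\partial\xi\rangle\}.$$

It is admissible, by Lemma 2.1(b) and the integrality of $b,c,d$. One query gives its value and a subgradient.

The potential criterion [14] states that $-\min\Psi$ is the optimal cost. Thus, for any minimizer $p$ of $\Psi$, the optimal flows are the integer flows that attain the second minimum and have boundary in $\arg\min f[-p]$. It suffices to query such a point $p$.

For a fixed optimal flow, these conditions on $p$ are difference constraints with constants of absolute value at most $K$, by (F2). Hence $\Psi$ has a minimizer in $[-nU,nU]^V$. Feasibility implies that its subgradients have entries $\mathrm O(nU)$, so it varies by $\mathrm O(n^3U^2)$ on this cube.

After $t$ queries, the center of gravity method has error at most $(1-1/e)^{t/n}$ times this variation [1, Theorem 2.1]. So $\mathrm O(n\log U)$ queries give a point $p$ with $\Psi(p)<\min\Psi+1$. By integrality, one of the $n$ vertices of an alcove containing $p$ is a minimizer, and we query them all. □

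The lower bound also applies to finding an optimal potential, since one further query then determines an optimal flow.

## 6 Minimization Queries

We now construct a lock whose level sets are discovered one round at a time. Given $N$, put

$$\nu=\lceil\ln(20Nm^2)\rceil,\qquad k=\Big\lfloor\Big(\frac m{320\nu}\Big)^{1/3}\Big\rfloor,\qquad\eta=64k\nu,\qquad R=m-k(k-1)\eta.$$

We assume $k\ge3$. Since $5k^2\eta\le m$, we have $R\ge4k^2\eta$.

For a key $s$, let $W_j=\{v\mid s(v)\ge j\}$. Let $S^*$ consist of the keys with

$$|W_j|=R+(k-j)^2\eta\qquad(1\le j\le k).$$

Thus level $0$ has $(k-1)\eta$ elements, and level $j$ has $(2(k-j)-1)\eta$ elements for $1\le j<k$.

Put $\pi=\mathbf 0$. Let $\sigma(v)=(-1)^{s(v)}$ if $s(v)<k$, and $\sigma(v)=0$ otherwise. Summing over the levels gives

$$\sigma(W)=0,\qquad\sigma(W_j)=(-1)^j(k-j)\eta\quad(1\le j\le k).$$

For $i=1,2$, define

$$J_i=\{j\mid1\le j<k,\ j\equiv i\ (\mathrm{mod}\ 2)\}\cup\{k\},\qquad\rho_j=-\alpha(k-j)\eta-r\mu_s(W_j),$$

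$$B_i=\{y\mid y(W)=0,\ \|y\|_\infty\le2\alpha,\ y(W_j)\le\rho_j\ (j\in J_i)\}.$$

All keys in $S^*$ are permutations of one another. Hence the numbers $\rho_j$ and $\gamma_i$ do not depend on the key.

We have $y_i(W_j)=\rho_j$ for $j\in J_i$, and $\|y_i\|_\infty\le5\alpha/4$. This gives (A), and $B_i$ is an integral base polytope by (F3).

By (4.1), the vector $\lambda s-10y_i$ equals $10\alpha(2s-\varepsilon_i\sigma)$ modulo $\mathbf R\mathbf 1$. Its increment from level $j-1$ to level $j$ is nonnegative, and is zero for $j\notin J_i$. Modulo $\mathbf R\mathbf 1$, it is therefore a nonnegative combination of the vectors $\chi_{W_j}$ with $j\in J_i$. This gives (B).

The next lemma says that a point satisfying one constraint is likely to satisfy the deeper ones with room to spare.

**Lemma 6.1.** *Let $1\le j<j'\le k$. Suppose that $y$ is determined by $W_1,\dots,W_j$ and satisfies $\|y\|_\infty\le2\alpha$ and $y(W_j)\le\rho_j$. Then, conditionally on these sets,*

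$$\Pr[\,y(W_{j'})>\rho_{j'}-\alpha\,]\le e^{-\nu}.$$

*Proof.* Put $a=k-j$ and $a'=k-j'$. The set $W_{j'}$ is a uniform subset of $W_j$ of the prescribed size. Since $R\ge4k^2\eta$,

$$a\frac{|W_{j'}|}{|W_j|}-a'=(a-a')\frac{R-aa'\eta}{R+a^2\eta}\ge\frac35(a-a').$$

Using (4.1) for both $\rho_j$ and $\rho_{j'}$, and then $\eta\ge15$, we obtain

$$\mathbf E[y(W_{j'})]\le\rho_{j'}+\frac\alpha2-\frac35(a-a')\alpha\eta\le\rho_{j'}-\alpha-\frac12(a-a')\alpha\eta.$$

So the event in question requires $y(W_j\setminus W_{j'})$ to fall below its mean by at least $\Delta=(a-a')\alpha\eta/2$.

Hoeffding's inequality [10] bounds the probability of such a deviation by $\exp(-2\Delta^2/(Qw^2))$ for a sum of $Q$ samples drawn without replacement from numbers in an interval of length $w$. Here $w=4\alpha$ and $Q=(a^2-a'^2)\eta\le2k(a-a')\eta$. The probability is thus at most $\exp(-\eta/(64k))=e^{-\nu}$. □

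**Lemma 6.2.** *This lock has delay $k-2$ for list queries, with $N$ queries to each function per round.*

*Proof.* Write $F_i=(g_i^{\ell+1})^\bullet$. For $j\in J_i$, let $B_i^j$ be obtained from $B_i$ by dropping the constraints with index greater than $j$. Define

$$F_i^j(x)=\gamma_i+\min_{y\in B_i^j}\Big\{\sum_v\psi(y(v))+(H^\circ)^\bullet(x-y)\Big\}.\tag{6.1}$$

This function depends on the key only through $W_1,\dots,W_j$, and it does not depend on the inner pair. Conjugation turns a sum of finite convex functions into an infimal convolution. Hence Theorem 3.2(b) gives

$$F_i^j\le F_i^k=(h_i+H^\circ-\gamma_i)^\bullet\le F_i.\tag{6.2}$$

Fix a deterministic algorithm, and define a reference run as follows. In round $t\le k-2$, answer the queries to the $i$-th function using $F_i^j$, where $j\in\{t,t+1\}$ and $j\equiv i\pmod2$. For each finite answer, let $x$ be the point in the selected entry, and let $y$ be the lexicographically first minimizer in (6.1).

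By induction, the queries of round $t$ depend only on $W_1,\dots,W_t$. Therefore $x$ and $y$ depend only on $W_1,\dots,W_j$. By Lemma 6.1, with probability at least $1-2Nk^2e^{-\nu}\ge9/10$, every such $y$ satisfies

$$y(W_{j'})\le\rho_{j'}-\alpha\qquad(j'\in J_i,\ j'>j).\tag{6.3}$$

Fix a key with this property and an arbitrary inner pair. We claim that $F_i(x)=F_i^j(x)$ at every selected point $x$.

By (6.3) we have $y\in B_i$, so $F_i^j(x)=F_i^k(x)$. Moreover, $x-y$ lies in $\operatorname{dom}(H^\circ)^\bullet$, and $H^\circ$ is $(\alpha/4)$-Lipschitz. Taking $j'=k$ in (6.3) and using (2.1), we get

$$x(W_k)\le\rho_k-3\alpha/4.\tag{6.4}$$

Let $H=H[s,g_i^\ell]$. The value $F_i(x)$ is finite because $H^\circ-H$ is bounded. As $g_i^{\ell+1}$ is polyhedral, the supremum defining $F_i(x)$ is attained at some $p$.

If $\|p-\lambda s\|<5r$, then Lemma 4.1 gives $x-y_i\in\partial H(p)$. This implies $x(W_k)\ge\rho_k-\alpha/4$, contrary to (6.4). Hence $\|p-\lambda s\|\ge5r$, and so $H(p)=H^\circ(p)$. It follows that $F_i(x)\le F_i^k(x)$, which proves the claim.

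By (6.2), passing from $F_i^j$ to $F_i$ can only increase the values in a list, and by the claim it leaves the selected value unchanged. Thus the minimum and the first minimizing entry are unchanged. An infinite answer is also unchanged. The first $k-2$ rounds of the true run therefore coincide with the reference run, for every inner pair. □

**Theorem 6.3.** *There is an absolute constant $c_2$ such that the following holds for $n\ge c_2$, $U\ge n^{c_2}$ and $1\le N\le2^{n/c_2}$. Any randomized algorithm that solves* MCSFP *with $n$ vertices and $L,K\le U$, using at most $N$ minimization queries per round, needs*

$$\Omega\left(\Big(\frac n{\log(nN)}\Big)^{1/3}\frac{\log U}{\log n}\right)$$

*rounds. This holds even if the arcs form a matching of cost zero, $\operatorname{dom}f$ is known, and the zero flow is feasible.*

*Proof.* For large enough $c_2$, the assumptions give $k\ge3$. Then $k-2\ge k/3=\Omega((n/\log(nN))^{1/3})$, and Lemmas 4.5 and 6.2 apply. The last assertion follows from the construction and Lemma 4.3. □

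Fixing $n$, taking $N=1$ and letting $U$ grow, we obtain the answer to the second question of the introduction.

**Corollary 6.4.** *No algorithm, deterministic or randomized, solves* MCSFP *with a number of minimization queries bounded by a function of $n$ alone. In particular, there is no strongly polynomial algorithm even if each minimization query has unit cost.* □
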